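# Null vectors of restricted isometries and sharp conditions for sparse signal recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp recovery conditions in terms of the restricted isometry constant (RIC) have so far been found one decoder at a time. We solve the problem behind all of them. For every vector $h$, we give a variational formula for the smallest RIC of order $m$ of a matrix that annihilates $h$. We give a second formula for the smallest value of $\|Ah\|_2$ that a given RIC permits. Both are exact up to replacing $m$ by $m-1$, and both hold for low-rank matrices as well. They determine the sharp RIC condition for every penalty and every signal, up to a factor $1+O(1/m)$. As an application, we obtain the sharp threshold of every order for $\ell_q$ minimization and the best constant in the associated stability inequality at orders above $2k$. In particular, the condition of Song and Xia is not sharp for any $q<1$.

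## I. Introduction

Compressed sensing [1] seeks to reconstruct a signal $x\in\mathbb R^p$ with at most $k$ nonzero entries from $y=Ax$, where $A\in\mathbb R^{n\times p}$ and $n\ll p$. A standard decoder chooses a penalty $f$ and solves
$$\min f(x')\quad\text{s.t.}\quad Ax'=y.\tag{1}$$
When $y=Ax+z$ with $\|z\|_2\le\epsilon$, one solves instead
$$\min f(x')\quad\text{s.t.}\quad \|y-Ax'\|_2\le\eta.\tag{2}$$
The choice $f=\|\cdot\|_q^q$ with $0<q\le1$ gives $\ell_q$ minimization. Guarantees are usually stated through the following quantity of Candès and Tao [1].

**Definition 1.** The RIC $\delta_m(A)$ is the least $\delta\ge0$ such that
$$(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2$$
for all $m$-sparse $u$.

For $\ell_1$ minimization, known conditions include $\delta_{2k}<\sqrt2-1$ in Candès [2], $\delta_k<1/3$ in Cai and Zhang [3], $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\ge4/3$ in Cai and Zhang [4], and $\delta_{tk}<t/(4-t)$ for $t<4/3$ in Zhang and Li [5]. The last three are sharp, and R. Y. Zhang [6] recently extended them to the rank-restricted matrix LASSO.

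For $q<1$, Song and Xia [7] proved that
$$\delta_{(s^q+1)k}<\frac1{\sqrt{s^{q-2}+1}}\tag{3}$$
is sufficient, and asked whether it is sharp. The sharp condition of order $2k$ is due to Davies and Gribonval [8] and Zhang and Li [9]. Chen and Wan [10] treat orders between $k$ and $2k$. For many other penalties only sufficient conditions are available; see, for example, Yu and Huang [11].

The sharp results pair an averaging argument, designed for the penalty at hand, with a counterexample that is a multiple of the projection onto a hyperplane $h^\perp$. Davies and Gribonval [8] showed that this projection is extremal among matrices that annihilate $h$ and have a given spectral norm. The RIC does not control the spectral norm, however, and we shall see that the projection can be far from extremal.

In this paper we remove the penalty from the question and ask which vectors can lie in the kernel of a matrix with $\delta_m\le\delta$. More generally, we ask how small such a matrix can make a given vector. We answer both questions for every vector, up to one unit in the order $m$. One family of averaging inequalities turns out to be complete: whenever none of them excludes $h$, a matrix annihilating $h$ exists.

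Section II contains notation and three lemmas. Section III states the results, Section IV proves them, and Section V concludes.

## II. Preliminaries

As in [7], $h_{\max(k)}$ retains the $k$ largest entries of $h$ in magnitude, $h_{-\max(k)}=h-h_{\max(k)}$, and $\sigma(A)$ is the spectral norm. We identify a symmetric matrix $P$ with the form $P(u)=u^TPu$.

**Definition 2.** Let $\mathcal T_m$ be the set of $(u,v,V)\in\mathbb R^p\times\mathbb R^p\times[0,\infty)^p$ such that, with $0/0=0$,
$$\sum_i\frac{u_i^2}{u_i^2+V_i}\le m,\qquad \sum_i\frac{v_i^2}{v_i^2+V_i}\le m.$$

To interpret this, keep each nonzero $u_i$ with probability $u_i^2/(u_i^2+V_i)$ and rescale it to preserve its mean. The resulting entry has variance $V_i$. Thus $u$ and $v$ can both be made $m$-sparse on average within the same variance budget $V$.

For $h\ne0$ and $\delta\ge0$, define
$$\Phi_\delta(u,v,V)=(1-\delta)\|u\|_2^2-(1+\delta)\|v\|_2^2-2\delta\|V\|_1,$$
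$$\Delta_m(h)=\sup\left\{\frac{\|u\|_2^2-\|v\|_2^2}{\|u\|_2^2+\|v\|_2^2+2\|V\|_1}:\ (u,v,V)\in\mathcal T_m,\ u-v=h\right\},$$
$$E_m(h,\delta)=\sup\left\{(1-r^2)\Phi_\delta(u,v,V):\ 0<r<1,\ (u,v,V)\in\mathcal T_m,\ u-rv=h\right\}.$$

Let $\Pi_m=\{\pi\in(0,1]^p:\sum_i\pi_i\le m\}$. For weights $w\in[0,\infty)^p$, put
$$N_w(u)=\inf_{\pi\in\Pi_m}\sum_i\frac{w_iu_i^2}{\pi_i}.$$
This is a weighted version of the squared support norm of [15]. Since $u_i^2/\pi_i$ is jointly convex, $N_w$ is convex. It is also even and homogeneous of degree two, so $\sqrt{N_w}$ is a seminorm. Letting $\pi_i\to u_i^2/(u_i^2+V_i)$ shows that
$$\sum_i\frac{u_i^2}{u_i^2+V_i}\le m\quad\Longrightarrow\quad N_w(u)\le\sum_iw_i(u_i^2+V_i).\tag{4}$$

The next lemma takes the place of the polytope lemma used in [4], [7].

**Lemma 1 (Priority sampling [12], [13]).** Let $m\ge2$ be an integer and let $\omega_1,\dots,\omega_N>0$. There is a random $m$-sparse vector $\hat\omega$ such that $\mathbb E\hat\omega_i\hat\omega_j=\omega_i\omega_j$ for $i\ne j$, and
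$$\sum_i\mathbb E\hat\omega_i^2\le\sum_i\omega_i^2/\pi_i$$
for every $\pi\in(0,1]^N$ with $\sum_i\pi_i\le m-1$.

For $N\le m$, take $\hat\omega=\omega$. Otherwise give index $i$ the priority $\omega_i/\xi_i$, with $\xi_i$ independent and uniform on $(0,1)$, and let $\tau$ be the $(m+1)$st largest priority. Set $\hat\omega_i=\max(\omega_i,\tau)$ for the $m$ largest priorities and $\hat\omega_i=0$ elsewhere. Duffield, Lund and Thorup [12] proved that these estimates are unbiased and uncorrelated. Szegedy [13] proved that their total variance is at most that of threshold sampling with expected size $m-1$, which equals $\min_\pi\sum_i\omega_i^2(1/\pi_i-1)$.

**Lemma 2 (Sion [14]).** Let $\mathcal X$ be compact and convex, and let $\mathcal Y$ be convex. Suppose $F:\mathcal X\times\mathcal Y\to\mathbb R$ is lower semicontinuous and quasiconvex in its first argument, and upper semicontinuous and quasiconcave in its second. Then $\min_{\mathcal X}\sup_{\mathcal Y}F=\sup_{\mathcal Y}\min_{\mathcal X}F$.

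**Lemma 3.** Let $b_j>0$, let $\zeta\neq0$, and put $S(\rho)=\sum_j\zeta_j^2/(\rho+(1-\rho)b_j)$. Let $\rho$ minimize $S$ on $[0,1]$, and set
$$g_j=\frac{\zeta_j}{(\rho+(1-\rho)b_j)\sqrt{S(\rho)}}.$$
Then $\langle g,\zeta\rangle^2=S(\rho)$, $\sum_jg_j^2\le1$ and $\sum_jb_jg_j^2\le1$.

*Proof.* The first identity is immediate. Call the two sums $X_1$ and $X_2$. Then $\rho X_1+(1-\rho)X_2=1$ and $S'(\rho)=S(\rho)(X_2-X_1)$. An interior minimum gives $X_1=X_2=1$. A minimum at $0$ gives $X_1\le X_2=1$, and a minimum at $1$ gives $X_2\le X_1=1$. ∎

## III. Main Results

Throughout, $m\ge2$ is an integer, and minima over $A$ allow any number of rows.

### A. Arbitrary vectors and penalties

We begin with the noiseless case.

**Theorem 1.** For every nonzero $h\in\mathbb R^p$,
$$\frac{m-1}{m+1}\Delta_m(h)\le\Delta_{m-1}(h)\le\min_{A:\,Ah=0}\delta_m(A)\le\Delta_m(h).$$

The counterpart for the noisy case is as follows.

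**Theorem 2.** For every nonzero $h\in\mathbb R^p$ and $0<\delta<1$,
$$E_m\Big(h,\frac{m+1}{m-1}\delta\Big)\le E_{m-1}(h,\delta)\le\min_{A:\,\delta_m(A)\le\delta}\|Ah\|_2^2\le E_m(h,\delta).$$

For linear maps on $\mathbb R^{p\times p'}$ with $p\le p'$, define $\delta_m$ using the Frobenius norm and matrices of rank at most $m$.

**Theorem 3.** Let $M\neq0$ have singular value vector $h$. Theorems 1 and 2 remain true when the minima range over linear maps $\mathcal A$ on $\mathbb R^{p\times p'}$ and $Ah$ is replaced by $\mathcal A(M)$.

These theorems eliminate the unknown matrix from the search for a sharp condition.

**Corollary 1.** Let $f:\mathbb R^p\to\mathbb R$ and $x\in\mathbb R^p$ be arbitrary, and suppose that $\mathcal C=\{h\ne0:f(x+h)\le f(x)\}$ is nonempty.

1. The infimum of $\delta_m(A)$, over all $A$ for which $x$ is not the unique minimizer of (1), lies between $\frac{m-1}{m+1}\inf_{\mathcal C}\Delta_m$ and $\inf_{\mathcal C}\Delta_m$.
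2. Let $0<\delta<1$ and $\epsilon+\eta>0$. Let $W$ be the supremum of $\|x'-x\|_2$ over all $A$ with $\delta_m(A)\le\delta$, all $\|z\|_2\le\epsilon$, and all $x'$ feasible in (2) with $f(x')\le f(x)$. Then $W_m\le W\le W_{m-1}$, where
$$W_j=\sup\{\|h\|_2:h\in\mathcal C,\ E_j(h,\delta)\le(\epsilon+\eta)^2\}$$
and $\sup\emptyset=0$.

Computing the RIC of a given matrix is NP-hard [16]. In contrast, testing $\Delta_m(h)\le\delta$ is a convex program in $3p$ variables. Eliminating $V$ shows that it asks whether the concave function
$$\sum_i\min\Big\{(1+\delta)h_i(2u_i-h_i)-\frac{2\delta u_i^2}{\pi_i},\ (1-\delta)h_i(2u_i-h_i)-\frac{2\delta(u_i-h_i)^2}{\pi_i'}\Big\}$$
is nonpositive on $\mathbb R^p\times\Pi_m\times\Pi_m$.

The matrices we construct are square. For $m\le p$, left multiplication by a Gaussian matrix reduces the number of rows to $O(\gamma^{-2}m\log(ep/m))$, while changing $\|Ah\|_2$ and the norms of images of $m$-sparse vectors by factors $1\pm\gamma$ [17]. The results therefore also describe the undersampled regime.

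**Example.** Let $m=2k$, and let $h$ have $k$ entries equal to $1$ and $N$ entries equal to $-k/N$, with $N\to\infty$. The theorem of [4] shows that $Ah=0$ forces $\delta_{2k}\ge1/\sqrt2$. The best multiple of the projection onto $h^\perp$ has $\delta_{2k}\to1$. Neither value is the true one.

Put $\alpha=\sqrt2-1$. Take $(u_i,v_i,V_i)=(1,0,0)$ on the first $k$ coordinates and $(\alpha h_i,(\alpha-1)h_i,\alpha^2k/N)$ on the others. This triple lies in $\mathcal T_{2k}$, and its ratio tends to
$$\frac1{1+2\alpha^2}=\frac{7+4\sqrt2}{17}=0.7445\ldots$$
Conversely, the Gram matrix $I-hh^T/\|h\|_2^2+\mathbf 1\mathbf 1^T/m$ annihilates $h$. Consider $m$ coordinates, of which $\beta k$ are among the first $k$. In the limit, the two nontrivial eigenvalues of the rank-two term have sum $1-\beta$ and product $-\beta(1-\beta/2)$, so they lie in $[-1/\sqrt2,1]$. Rescaling gives the same constant $0.7445\ldots$, which is therefore the true value as $k\to\infty$.

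### B. Application to $\ell_q$ minimization

For $0<q\le1$ and $t>0$, define
$$\theta_q(t)=\min_{0\le a\le1}\frac{1+(t-1)a^2}{1+a^{2-q}},\qquad \delta_q^*(t)=\frac{\theta_q(t)}{2-\theta_q(t)}.$$
Both are continuous in $t$ and lie in $(0,1)$. Differentiation shows that the minimizer is $a=1$ when $t\le4/(2+q)$. Otherwise it is the positive root of $(t-1)(2a^q+qa^2)=2-q$.

**Theorem 4.** If $\delta_m(A)<\delta_q^*((m-1)/k)$, then $\ell_q$ minimization recovers every $k$-sparse signal exactly. Conversely, suppose $m/k\to t>0$ as $k\to\infty$, and let $\delta>\delta_q^*(t)$. For all large $k$ there are a matrix with $\delta_m(A)<\delta$ and a $k$-sparse signal that is not the unique minimizer.

Up to the shift in the order, this contains the thresholds of [3]–[5] and [9], and it covers all $t>2$. We also prove that
$$\delta_q^*(s^q+1)\ge\frac1{1-q+q\sqrt{s^{q-2}+1}}.\tag{5}$$
For every $q<1$ and $s>0$, the right side exceeds that of (3). Hence (3) is not sharp for large $k$, which answers the question in [7].

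For the noisy case, let $t\ge2$ and $\theta=2\delta/(1+\delta)$. With the abbreviations $X=a^{2-q}$, $Y=(t-1)a^q$ and $\nu=(1-\rho)/\theta$, put
$$H(a,\rho)=\frac1{1+X}\Big(\frac1{\rho+\nu}+\frac X{\rho+\nu Y}\Big),\qquad \Lambda=\max_{0\le a\le a_0}\ \inf_{0<\rho<1}H(a,\rho),$$
where $a_0=(t-1)^{-1/q}$.

**Theorem 5.** Let $t=(m-1)/k\ge2$, $0<\delta<\delta_q^*(t)$ and $\delta_m(A)\le\delta$. Then $\Lambda<1$, and with $K=((1+\delta)(1-\Lambda))^{-1/2}$,
$$\|h_{-\max(k)}\|_q\le\|h_{\max(k)}\|_q\quad\Longrightarrow\quad\|h\|_2\le K\|Ah\|_2.\tag{6}$$
For fixed $q,t,\delta$, no smaller constant makes (6) valid for all $k$ and $p$. Moreover, if $\eta\ge\epsilon+\sigma(A)\|x_{-\max(k)}\|_2$, then every $\ell_q$ minimizer $\hat x$ in (2) satisfies
$$\|\hat x-x\|_2\le K(\epsilon+\eta)+(K\sigma(A)+1)\|x_{-\max(k)}\|_2.\tag{7}$$

Bound (7) has the form of [7, Theorem 2]. The optimality claim concerns (6); we do not claim that a minimizer attains (7).

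Song and Xia suggested that enlarging $\eta$ beyond $\epsilon$ might be necessary, and it is. Let $h$ have $J$ entries $1$ and $N\ge2J$ entries $(2J/N)^{1/q}$. Let $A$ project onto $h^\perp$, so that $\delta_m(A)\le m/J$ and $\sigma(A)=1$. Let $x$ equal $-h$ on the last $N$ coordinates and $0$ elsewhere, and take $\eta=\epsilon=0$. Then
$$\|x+\lambda h\|_q^q=J|\lambda|^q+2J|\lambda-1|^q$$
is minimized only at $\lambda=1$. The error is at least $\sqrt J$, although $\|x\|_2\to0$ as $N\to\infty$.

## IV. Proofs

We write $L=1-\delta$ and $U=1+\delta$. For $c\in[L,U]^p$, put $D_c(u)=\sum_ic_iu_i^2$.

### A. Lower bounds in Theorems 1 and 2

Let $\delta_m(A)\le\delta$, and let $c_i\in[L,U]$ be the squared norm of the $i$th column. The form $Q(u)=\|Au\|_2^2-D_c(u)$ contains only products $u_iu_j$ with $i\ne j$. For $m$-sparse $u$,
$$-\sum_i(c_i-L)u_i^2\le Q(u)\le\sum_i(U-c_i)u_i^2.\tag{8}$$

Now take $(u,v,V)\in\mathcal T_{m-1}$ and positive weights $w_i\ge c_i-L$. Apply Lemma 1 on the support of $u$, with $\omega_i=\sqrt{w_i}|u_i|$ and $\pi_i=u_i^2/(u_i^2+V_i)$. The vector with entries $\tilde u_i=u_i\hat\omega_i/\omega_i$ on this support is $m$-sparse, so
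$$Q(u)=\mathbb EQ(\tilde u)\ge-\mathbb E\sum_iw_i\tilde u_i^2\ge-\sum_iw_i(u_i^2+V_i).$$
Let $w_i$ decrease to $c_i-L$, and treat $v$ in the same way using the upper bound in (8). We obtain
$$\|Au\|_2^2\ge L\|u\|_2^2-\sum_i(c_i-L)V_i,\qquad \|Av\|_2^2\le U\|v\|_2^2+\sum_i(U-c_i)V_i.$$
The column norms cancel on subtraction:
$$\|Au\|_2^2-\|Av\|_2^2\ge\Phi_\delta(u,v,V).\tag{9}$$

If $u-v=h$ and $Ah=0$, the left side vanishes. Hence $\Delta_{m-1}(h)\le\delta$. If $u=h+rv$ with $0<r<1$, the Cauchy–Schwarz inequality gives
$$\|Au\|_2^2\le\frac{\|Ah\|_2^2}{1-r^2}+\|Av\|_2^2.$$
Hence $E_{m-1}(h,\delta)\le\|Ah\|_2^2$.

Finally, given $(u,v,V)\in\mathcal T_m$, set
$$V_i'=V_i+\frac{V_i+\max(u_i^2,v_i^2)}{m-1}.$$
Then $(u,v,V')\in\mathcal T_{m-1}$. Replacing $V$ by $V'$ multiplies $\|u\|_2^2+\|v\|_2^2+2\|V\|_1$ by at most $(m+1)/(m-1)$. This proves the leftmost inequality in each theorem.

### B. Upper bounds in Theorems 1 and 2

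Fix $0<\delta<1$. Let $\mathcal S$ be the set of triples $(c,P,R)$, with $c\in[L,U]^p$ and $P,R$ symmetric, such that
$$D_c-N_{c-L}\le P\le D_c\le R\le D_c+N_{U-c}\quad\text{on }\mathbb R^p.\tag{10}$$
Since $N_w(u)$ is an infimum of linear functions of $w$, (10) is a family of linear inequalities in $(c,P,R)$. The set $\mathcal S$ is therefore closed and convex. It is also bounded and nonempty.

By (4) with $V=0$, any positive semidefinite $G$ with $P\le G\le R$ satisfies $\delta_m(G^{1/2})\le\delta$. We will choose the triple first and then $G$.

*Step 1: duality.* For $0<r\le1$, put
$$F_r(P,R)=\sup_v\,[P(h+rv)-R(v)].$$
We claim that
$$\min_{\mathcal S}F_r\le\sup\{\Phi_\delta(u,v,V):(u,v,V)\in\mathcal T_m,\ u-rv=h\}.\tag{11}$$

The expression $P(h+rv)-R(v)$ is linear in $(P,R)$. It is concave in $v$, because $r^2P\le D_c\le R$. By Lemma 2, it suffices to bound its minimum over $\mathcal S$ for each fixed $v$. Put $u=h+rv$.

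For each $c$, the Hahn–Banach theorem gives linear functionals $\phi,\psi$ with $\phi^2\le N_{c-L}$ and $\psi^2\le N_{U-c}$, with equality at $u$ and at $v$, respectively. The forms $P=D_c-\phi^2$ and $R=D_c+\psi^2$ satisfy (10). Thus the minimum is at most
$$\min_c\sup_{\pi,\pi'\in\Pi_m}\Big[L\|u\|_2^2-U\|v\|_2^2-\sum_i(c_i-L)u_i^2\Big(\frac1{\pi_i}-1\Big)-\sum_i(U-c_i)v_i^2\Big(\frac1{\pi'_i}-1\Big)\Big].$$
The bracket is affine in $c$ and concave in $(\pi,\pi')$, so Lemma 2 allows us to exchange the two operations. Its minimum over $c$ is $\Phi_\delta(u,v,V)$, where
$$V_i=\max\{u_i^2(1/\pi_i-1),\ v_i^2(1/\pi_i'-1)\}.$$
This triple belongs to $\mathcal T_m$, which proves (11).

*Step 2: construction of the Gram matrix.* We claim that for each $(c,P,R)\in\mathcal S$ there is $G\ge0$ such that
$$P\le G\le R,\qquad G(h)=\sup_{0<\rho<1}(1-\rho)F_{\sqrt\rho}(P,R).\tag{12}$$

Since $R$ is positive definite, we may choose linear coordinates in which $R=I$ and $P=\operatorname{diag}(\lambda_j)$, with $\lambda_j\le1$. Let $\zeta_j$ be the coordinates of $h$. Maximizing one coordinate at a time gives
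$$(1-\rho)F_{\sqrt\rho}(P,R)=\sum_j\frac{(1-\rho)\lambda_j\zeta_j^2}{1-\rho\lambda_j}=R(h)-\sum_{\lambda_j<1}\frac{\zeta_j^2}{\rho+(1-\rho)b_j},\tag{13}$$
where $b_j=1/(1-\lambda_j)$.

If the last sum vanishes, take $G=R$. Otherwise apply Lemma 3 on the coordinates with $\lambda_j<1$, extend $g$ by zero, and take $G=I-gg^T$. Then $0\le G\le R$, because $\sum_jg_j^2\le1$. Since $\sum_jb_jg_j^2\le1$, the Cauchy–Schwarz inequality gives $\langle g,u\rangle^2\le\sum_j(1-\lambda_j)u_j^2$ for all $u$. Hence $G\ge P$. The value of $G(h)$ follows from Lemma 3 and (13).

*Step 3: choice of the triple.* The function $(1-\rho)F_{\sqrt\rho}(P,R)$ is convex and lower semicontinuous on $\mathcal S$, being a supremum of linear functions. By (13), it is continuous and concave in $\rho$. Lemma 2 and (11) give a triple for which the supremum in (12) is at most $E_m(h,\delta)$. Taking $A=G^{1/2}$ in the original coordinates proves Theorem 2.

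For Theorem 1, put $\delta=\Delta_m(h)$. The choice $u=h$, $v=0$ shows that $\delta>0$, and clearly $\delta\le1$. If $\delta=1$, take $A=0$. Otherwise (11) with $r=1$ gives a triple such that $P(h+v)\le R(v)$ for all $v$. It follows that
$$P(h+rv)\le r^2R(v)\le R(v)\qquad(0<r<1).$$
The matrix $G$ in (12) therefore has $G(h)=0$, and $A=G^{1/2}$ annihilates $h$. ∎

### C. Proofs of Theorem 3 and Corollary 1

By orthogonal invariance, assume that $M$ is diagonal with diagonal $h$. The lower bounds follow by restricting $\mathcal A$ to diagonal matrices, as in [18].

For the upper bounds, the case $\Delta_m(h)=1$ of Theorem 1 is again settled by the zero map. Otherwise take $c$ and $G$ from Section IV-B. For a matrix $Z$ with diagonal $d$ and rows $Z_i$, define
$$\mathcal G(Z)=G(d)+\sum_{i\ne j}c_iZ_{ij}^2=\sum_ic_i\|Z_i\|_2^2+G(d)-D_c(d).$$
This form is positive semidefinite, and $\mathcal G(M)=G(h)$.

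Suppose $\operatorname{rank}Z\le m$. Let $\pi_i$ be the $i$th diagonal entry of the orthogonal projection onto the row space of $Z$. Then $\sum_i\pi_i\le m$ and $d_i^2\le\pi_i\|Z_i\|_2^2$. By (4) with $V_i=\|Z_i\|_2^2-d_i^2$,
$$N_w(d)\le\sum_iw_i\|Z_i\|_2^2.$$
Now (10) gives $L\|Z\|_F^2\le\mathcal G(Z)\le U\|Z\|_F^2$. Taking $\mathcal A=\mathcal G^{1/2}$ proves Theorem 3.

Part 1 of Corollary 1 follows from Theorem 1, since uniqueness fails exactly when $\ker A$ meets $\mathcal C$. For part 2, feasibility of $x+h$ implies $\|Ah\|_2\le\epsilon+\eta$. Conversely, this inequality makes $x+h$ feasible for the noise $z=\epsilon Ah/(\epsilon+\eta)$. Theorem 2 completes the proof. ∎

### D. Proofs of Theorem 4 and inequality (5)

With $\theta=2\delta/(1+\delta)$, we have
$$\frac{\Phi_\delta(u,v,V)}{1+\delta}=\sum_i\big[u_i^2-v_i^2-\theta(u_i^2+V_i)\big].\tag{14}$$

*Sufficiency.* Let $tk=m-1$ and $\delta_m(A)\le\delta$, where $0<\delta<\delta_q^*(t)$. If recovery fails, the triangle inequality for $\|\cdot\|_q^q$ gives a nonzero $h\in\ker A$ with $\|h_{-\max(k)}\|_q\le\|h_{\max(k)}\|_q$. This vector has more than $m$ nonzero entries. After changing column signs, assume $h\ge0$.

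Rescale $h$ so that we can choose $\pi$ with $\sum_i\pi_i=tk$ and
$$\pi_i=\theta h_i/2\ \ (h_i<1),\qquad \pi_i\in[\theta/2,1]\ \ (h_i=1),\qquad\pi_i=1\ \ (h_i>1).$$
This is possible because the sum increases from $0$ to $|\operatorname{supp}h|$ with the scale, and the middle case fills its jumps. Put
$$g_i=\max(h_i,1),\qquad u_i=\pi_ig_i,\qquad V_i=\pi_i(1-\pi_i)g_i^2,\qquad v=u-\theta h.$$
Then $u_i^2/(u_i^2+V_i)=\pi_i$. Also $|v_i|\le u_i$, since $u_i\ge\theta h_i/2$. Thus $(u,v,V)\in\mathcal T_{m-1}$.

The $i$th term of (14) equals $\theta(\pi_i-\varphi(h_i))$, where
$$\varphi(\xi)=\begin{cases}\theta\xi,&0\le\xi\le1,\\1-(1-\theta)\xi^2,&\xi\ge1.\end{cases}$$
Since $Au=Av$, (9) yields $tk\le\sum_i\varphi(h_i)$.

On the $k$ largest entries use $\varphi(\xi)\le1-(1-\theta)\max(\xi,1)^2$, whose right side is concave in $\xi^q$. On the other entries use $\varphi(\xi)\le\theta\xi^q$. With $b=\max(1,k^{-1/q}\|h_{\max(k)}\|_q)$, Jensen's inequality gives
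$$t\le1-(1-\theta)b^2+\theta b^q.$$
Setting $a=1/b$, we obtain $\theta\ge\theta_q(t)$, a contradiction.

*Sharpness.* Here the construction of [8] suffices. Let $a>0$ be the minimizer in $\theta_q(m/k)$, and recall that $a=1$ if $m\le k$. Let $h$ have $k$ entries $1$ and $\lfloor ka^{-q}\rfloor$ entries $a$. Then
$$\vartheta:=\frac{\|h_{\max(m)}\|_2^2}{\|h\|_2^2}\le\frac{k}{k-1}\theta_q(m/k).$$
The matrix $A=\sqrt{2/(2-\vartheta)}\,(I-hh^T/\|h\|_2^2)$ has $\delta_m(A)\le\vartheta/(2-\vartheta)$. The signal $h_{\max(k)}$ has the same measurements as $-h_{-\max(k)}$, whose $\ell_q$ norm is no larger. Letting $k\to\infty$ completes the proof.

*Inequality (5).* Let $t=s^q+1$, let $a$ be the minimizer, and put $\xi=s^qa^2$. The weighted arithmetic–geometric mean inequality gives
$$a^{2-q}=\xi^{1-q}(s^{q-2}\xi)^{q/2}\le(1-q)\xi+q\sqrt{s^{q-2}\xi}.$$
Therefore, by the Cauchy–Schwarz inequality,
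$$\frac1{\delta_q^*(t)}=\frac{1+2a^{2-q}-\xi}{1+\xi}\le1-q+q\,\frac{1-\xi+2\sqrt{s^{q-2}\xi}}{1+\xi}\le1-q+q\sqrt{s^{q-2}+1}.\qquad∎$$

### E. Proof of Theorem 5

*Step 1: properties of $\Lambda$.* For $a\in[0,a_0]\subseteq[0,1]$, we have $H(a,1)=1$ and
$$\partial_\rho H(a,1)=\frac{1+(t-1)a^2}{\theta(1+a^{2-q})}-1>0.$$
Thus $\inf_\rho H(a,\rho)<1$. This infimum is upper semicontinuous in $a$, so its maximum is attained and $\Lambda<1$.

Write $B=\rho+\nu>1$. On $[0,a_0]$ we have $Y\le1$, and hence $H(a,\rho)\ge H(0,\rho)=1/B$. It follows that $\Lambda\ge\theta$ and that the maximum defining $\Lambda$ is attained at some $a>0$. For $a>a_0$ we have $H\le1/B$.

The function $H$ is convex in $\rho$. It is also quasiconcave in $a\in[0,a_0]$. Indeed, for $\gamma\le1/B$ the set $\{H\ge\gamma\}$ is the whole interval. For $\gamma>1/B$ it is given by
$$\frac{X(1-\gamma\rho-\gamma\nu Y)}{\rho+\nu Y}\ge\gamma-\frac1B,$$
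and the logarithm of the left side, where defined, is concave in $\log a$. Lemma 2, applied to $-H$, gives
$$\Lambda=\inf_{0<\rho<1}\Lambda_\rho,\qquad\Lambda_\rho:=\max_{a\ge0}H(a,\rho)\ge1/B.$$

*Step 2: a test triple.* Let $h\ge0$ satisfy the hypothesis of (6). If $h$ is $m$-sparse, (6) follows from $\Lambda\ge\theta$ and Definition 1. Otherwise fix $\rho$ with $\Lambda_\rho\le1$, and put $r=\sqrt\rho$. Define continuous functions $\chi$ and $e$ as follows.

| | $0\le\xi\le r$ | $r\le\xi\le B$ | $\xi\ge B$ |
|---|---|---|---|
| $\chi(\xi)$ | $\xi/(1+r)$ | $(\xi-\rho)/(1-\rho)$ | $\xi/(\theta B)$ |
| $e(\xi)$ | $-2(1-r)\xi$ | $\xi^2-2\xi+\rho$ | $(1-1/B)\xi^2-\nu$ |

Set $u_i=\chi(h_i)$ and $\pi_i=\min(1,\theta u_i)$. By continuity, we may rescale $h$ so that $\sum_i\pi_i=tk$. Put
$$V_i=u_i\max(1/\theta-u_i,0),\qquad v=(u-h)/r.$$
Then $u_i^2/(u_i^2+V_i)=\pi_i$. Since $\xi/(1+r)\le\chi(\xi)\le\xi/(1-r)$, we also have $|v_i|\le u_i$. Hence $(u,v,V)\in\mathcal T_{m-1}$.

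Substitution in each of the three ranges gives
$$(1-\rho)\big[u_i^2-v_i^2-\theta(u_i^2+V_i)\big]=e(h_i)+\nu\pi_i.$$
Let $\tilde e(\xi)=e(\xi)-(1-\Lambda_\rho)\xi^2$. Theorem 2 and (14) yield
$$\frac{\|Ah\|_2^2}{1+\delta}-(1-\Lambda_\rho)\|h\|_2^2\ge\nu tk+\sum_i\tilde e(h_i).\tag{15}$$

*Step 3: the right side of (15) is nonnegative.* Put
$$b=\|h_{\max(k)}\|_2/\sqrt k,\qquad\Gamma=\nu(t-1)+(\Lambda_\rho-1/B)b^2>0.$$
We claim that for all $\xi\ge0$,
$$\tilde e(\xi)\ge(\Lambda_\rho-1/B)\xi^2-\nu,\qquad \tilde e(\xi)\ge-\Gamma(\xi/b)^q.\tag{16}$$

The difference between the two sides of the first inequality decreases on $[0,r]$, equals $(\xi-B)^2/B$ on $[r,B]$, and vanishes beyond $B$. So the first inequality holds.

For the second, let $\xi\in[r,B]$ and $a=\xi/b$. Using $\rho+\nu Y-2\xi\ge-\xi^2/(\rho+\nu Y)$, we get
$$\tilde e(\xi)+\Gamma a^q=\Lambda_\rho\xi^2-2\xi+\rho+\nu Y+\Big(\Lambda_\rho-\frac1B\Big)\frac{\xi^2}X\ge\frac{1+X}{X}\,\xi^2\big(\Lambda_\rho-H(a,\rho)\big)\ge0.$$
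The inequality extends to $\xi\le r$ because $\tilde e(\xi)/\xi^q$ is nonincreasing there. It extends to $\xi\ge B$ because $\tilde e$ is nondecreasing there.

By the first bound in (16), the term $\nu tk$ and the $k$ largest entries together contribute at least $k\Gamma$ to (15). By the second, the other entries contribute at least $-k\Gamma$, since
$$\|h_{-\max(k)}\|_q^q\le\|h_{\max(k)}\|_q^q\le kb^q.$$
Taking the infimum of $\Lambda_\rho$ proves (6).

*Step 4: optimality.* Choose $a>0$ attaining $\Lambda$. Apply Lemma 3 with $\zeta=(1,\sqrt X)/\sqrt{1+X}$ and $(b_1,b_2)=(1/\theta,Y/\theta)$. It gives $g_1,g_2>0$ such that
$$g_1^2+g_2^2\le1,\qquad g_1^2+Yg_2^2\le\theta,\qquad\frac{(g_1+\sqrt Xg_2)^2}{1+X}=\Lambda.$$
At the minimizing $\rho$ of that lemma,
$$\frac{a^{q/2}g_2}{g_1}=\frac{a(\rho+\nu)}{\rho+\nu Y}\le1,$$
because $a\le1$ and $a\le Y$.

Let $h$ have $k$ entries $1$ and $\lfloor ka^{-q}\rfloor$ entries $a$. Let $w$ have entries $g_1/\sqrt k$ and $a^{q/2}g_2/\sqrt k$ on these two blocks. Then $\|w\|_2\le1$ and $\|w_{\max(m)}\|_2^2\le\theta+1/k$. Hence
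$$A^TA=(1+\delta)\Big(I-\frac{\theta}{\theta+1/k}\,ww^T\Big)$$
defines a matrix with $\delta_m(A)\le\delta$. The vector $h$ satisfies the hypothesis of (6), and $\|Ah\|_2^2/\|h\|_2^2\to(1+\delta)(1-\Lambda)$ as $k\to\infty$.

*Step 5: the error bound.* The assumption on $\eta$ makes $x_{\max(k)}$ feasible in (2). As in [7], minimality of $\hat x$ implies that $h=\hat x-x_{\max(k)}$ satisfies the hypothesis of (6). Also
$$\|Ah\|_2\le\eta+\epsilon+\sigma(A)\|x_{-\max(k)}\|_2.$$
Inequality (6) and the triangle inequality give (7). ∎

## V. Conclusion

Up to one unit in the order, we have characterized the vectors that a restricted isometry can annihilate and determined how much it can shrink any given vector. The sharp RIC condition for any penalty, for vectors or for matrices, is thereby reduced to minimizing one explicit function over the descent directions. For $\ell_q$ minimization this gives the sharp threshold at every order and answers the question of Song and Xia. The Dantzig-type noise model of [7] is not covered: it calls for a description of the possible vectors $A^TAh$, which remains open.
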